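# GUARD-PPR: Trading a Sublinear Index for Worst-Case Query Time in Personalized PageRank Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

We present GUARD-PPR, an index and query algorithm for Personalized PageRank in directed graphs. Given a source $s$ and a target $t$, it estimates $\pi_s(t)$ to small relative error whenever $\pi_s(t)$ exceeds a threshold $\delta$. Without an index, this takes $\Omega(\min\{m,1/\delta\})$ time in the worst case on graphs with $m$ edges. The stored frontiers of FAST-PPR guarantee less only when their storage bound exceeds the size of the graph.

We show that a far smaller index suffices. Assume that the teleport probability and the relative error are constants, and that queries can read the in- and out-adjacency lists. For $1\le S\le m$ and $\delta\ge m^{-2}$, an index of $\tilde O(S)$ words answers any pair, with high probability, in time
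$$\tilde O\Big(\big(m^3/(S\delta)\big)^{1/4}\Big).$$
At $\delta=1/m$, an index of $\tilde O(m^\gamma)$ words thus gives time $\tilde O(m^{1-\gamma/4})$, for arbitrarily small $\gamma>0$. We also prove that such an index cannot give time below $\tilde\Omega(m^{1-\gamma})$. Hence, at this threshold, worst-case time $m^{1-\Omega(1)}$ is possible exactly when the index is allowed size $m^{\Omega(1)}$.

## 1 Introduction

Personalized PageRank (PPR) [14] scores a node $t$ by the probability $\pi_s(t)$ that a short random walk from $s$ ends there. A search system needs these scores one pair at a time, on a graph too large to read for each query. On $n$ nodes the average score is $1/n$, so the thresholds of interest are about this small.

Lofgren, Banerjee, Goel and Seshadhri [12] showed that searching from both ends estimates scores above $\delta$ in time $\tilde O(\sqrt{d/\delta})$, where $d=m/n$. This bound for their algorithm, FAST-PPR, is an average over uniformly random targets. It gives no comparable guarantee for popular targets, which they note are the more realistic queries. To cover every target, they store the result of each backward search, using $O(m/\sqrt\delta)$ space.

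Lofgren, Banerjee and Goel [10] pointed out the cost of this storage. They obtained worst-case bounds without it for undirected graphs, and asked about directed ones. Bertram et al. [3] answered negatively: without preprocessing, the worst-case cost is $\tilde\Theta(\min\{m,1/\delta\})$. On a sparse graph with $\delta=1/n$, the known choices are therefore to read about as much as the whole graph for some queries, or to store more than the whole graph. This leads to our question:

> *How much must be stored about a directed graph so that every PPR query can be answered in polynomially less time than it takes to read the graph?*

### 1.1 Our Contributions

Throughout, the teleport probability and the relative error are constants. The graph is available as read-only adjacency lists and is not counted as part of the index.

- **Worst-case guarantees from a small index.** For $1\le S\le m$ and $\delta\ge m^{-2}$, GUARD-PPR stores $\tilde O(S)$ words and answers each pair, with high probability, in time $\tilde O((m^3/(S\delta))^{1/4})$ (Theorem 1). The index is built in time $\tilde O(mS^2)$. The table shows the case $\delta=1/m$. The same bounds hold for $\delta=1/n$ when $m=\tilde O(n)$.

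| Method | Index size | Worst-case time |
|---|---|---|
| No index [3] | $0$ | $\tilde\Theta(m)$ |
| Stored frontiers [12] | $O(m^{1+\gamma})$ | $\tilde O(m^{1-\gamma})$ |
| GUARD-PPR, $0<\gamma\le1$ | $\tilde O(m^{\gamma})$ | $\tilde O(m^{1-\gamma/4})$ |
| GUARD-PPR, $\gamma=4/5$ | $\tilde O(m^{4/5})$ | $\tilde O(m^{4/5})$ |
| GUARD-PPR, $\gamma=1$ | $\tilde O(m)$ | $\tilde O(m^{3/4})$ |

- **A lower bound for arbitrary indexes.** With $S$ bits of index, some query needs $\Omega(\min\{1/\delta,\,m/(S+1)\})$ time (Theorem 2). At $\delta=1/m$, an index of $m^\gamma$ words therefore saves a factor $m^{\Theta(\gamma)}$, and an index of $m^{o(1)}$ words saves no polynomial factor.

- **Learning the index from queries.** After one $\tilde O(m)$-time pass over the graph, the index can be grown as a cache. In any polynomially long sequence of queries, with high probability all but $\tilde O(S)$ meet the time bound above (Theorem 3).

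These results have limits. The constant in the exponent is determined only to lie between $1/4$ and $1$. Away from $\delta=1/m$, we improve on $\min\{m,1/\delta\}$ only once $S$ exceeds $\max\{(m\delta)^3,1/(m\delta)\}$. We do not reach the average-case time of FAST-PPR. The logarithmic factors are not optimized, and we report no experiments.

## 2 Preliminaries

Let $G=(V,E)$ be a directed graph with $V=\{1,\dots,n\}$ and $m$ edges, where $m$ is sufficiently large. Self-loops are allowed, and every node has an out-edge. An algorithm can read a node's in-degree, out-degree, $i$th in-neighbor or $i$th out-neighbor in unit time. We call such a read a *probe*. Out-lists are sorted. Words have $O(\log m)$ bits, and arithmetic takes unit time.

Fix constants $\alpha\in(0,1)$ and $\epsilon\in(0,1/2)$. At each step, a walk from $s$ stops with probability $\alpha$, and otherwise moves to a uniformly random out-neighbor. The probability that it stops at $t$ is $\pi_s(t)$. An estimate $\hat\pi$ is *accurate* if
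$$|\hat\pi-\pi_s(t)|\le\epsilon\max\{\pi_s(t),\delta\}.$$
We assume $m^{-2}\le\delta\le1$. The notation $\tilde O$ hides powers of $\log m$. "With high probability" means with probability at least $1-m^{-c}$, for a constant $c$ that can be made as large as desired.

### 2.1 Existing Approaches for Worst-Case PPR Estimation

Monte Carlo sampling takes $O(1/\delta)$ walks per query, and power iteration takes $\tilde O(m)$ time. Bidirectional methods [2, 11, 12] combine sampling with the backward push of Andersen et al. [1], and are faster for most targets. The lower bound of [3] shows that no method without preprocessing is polynomially faster for all targets.

Bertram et al. [4] recently gave an algorithm that is instance-optimal on sparse graphs, up to logarithmic factors. Their guarantee covers competitors that receive advice but must verify it. Our query algorithm trusts its index, so their result does not apply to it.

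Existing indexes store the outcomes of searches. Fogaras et al. [6] store walks from every source, in $O(n/\delta)$ space. Storing frontiers at reverse threshold $r\le1$ takes $O(m/r)$ space and gives query time $\tilde O(r/\delta)$ [12, Section 5.3]. HubPPR [15] stores partial searches for selected hubs within a memory budget. Storing frontiers only for the expensive targets does not give sublinear space, since a single frontier can have size $\Theta(m)$. We know of no earlier index of size $m^{1-\Omega(1)}$ with worst-case query time $m^{1-\Omega(1)}$ at $\delta=1/m$.

Our construction borrows from several sources:

- The blanket-set decomposition is from [12]. The residual estimator is from [11], and its step-by-step form is from [2].
- Larsen and Williams [9] speed up Boolean matrix-vector queries by greedily collecting all-zero submatrices until every later all-zero query is mostly covered. We select our stored nodes on the same principle.
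- Letting a few vertices describe a large region through their neighborhoods is the idea behind graph containers [8].
- Our potential is a greedy form of the log-optimal mixture criterion [5].

### 2.2 Intuition for our Approach

This subsection is informal. Few targets have an expensive backward search, because the costs of all targets sum to a small total. For such a target $t$, sampling is fast when $\pi_s(t)$ is large. The difficult sources are the *low* ones, with $\pi_s(t)$ near or below $\delta$.

Call a node *high* if its score for $t$ exceeds $K\delta$. If high nodes were easy to recognize, about $K$ walks from $s$ would suffice, each stopped at its first high node. But there may be $\Theta(n)$ high nodes, so we cannot list them. Estimating the score of every visited node would cancel the gain.

A low source, however, gives information about many nodes at once. Among $K$ walks from it, only a few meet a high node. We therefore store the names of a few low sources, called *guards*, together with the few high nodes in the region that their walks cover. No other node of that region is high.

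If the walks from a low source visit many nodes outside the covered region, we make that source a guard. This can happen only a few times before the graph is exhausted. Afterwards, every low source spends most of its walks in the covered region.

The region itself is too large to store. We decide whether a node belongs to it by a second bidirectional search, forward from the guards and backward from the node. One potential function bounds both the cost of these tests and the number of nodes that fail them.

### 2.3 Additional Definitions

**The unrolled chain.** We rewrite the walk as an acyclic chain with no small transition probabilities. Let $\ell=\lceil\alpha^{-1}\ln(2/(\epsilon\delta))\rceil$. Split each out-list recursively into two intervals of nearly equal length. The states are as follows.

- There is a state $(u,i)$ for each $u\in V$ and $0\le i\le\ell$. If $i<\ell$, it moves to a state $\bar u$ with probability $\alpha$. Otherwise it moves to $(u,i,I)$, where $I$ is the whole out-list of $u$.
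- There is a state $(u,i,I)$ for each $i<\ell$ and each interval $I$ of the splitting. If $|I|\ge2$, it moves to one of the two halves, with probability proportional to length. If $I$ is the single neighbor $v$, it moves to $(v,i+1)$.
- The states $\bar u$ and $(u,\ell)$ end the walk.

The chain has $N=\tilde O(m)$ states, and a path contains at most $L=O(\log^2m)$ of them. Each state has at most two successors. Every nonzero transition probability $P(v,w)$ is at least $p_0=\min\{\alpha,1-\alpha,1/3\}$.

The chain is not stored in the index. A state name takes $O(1)$ words, and a step can be simulated in $\tilde O(1)$ time. Predecessors can be listed in $\tilde O(1)$ time each, using the in-lists and binary search in the out-lists. From now on, walks are walks in this chain, and we identify $s\in V$ with $(s,0)$.

Let $g(v,w)$ be the probability that a walk from $v$ visits $w$, so $g(v,v)=1$. For a target $t$, write $f(v)=g(v,\bar t)$. Since $(1-\alpha)^\ell\le\epsilon\delta/2$,
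$$0\le\pi_s(t)-f(s)\le\epsilon\delta/2. \tag{1}$$
The product $g(v,w)f(w)$ is the probability of visiting $w$ and ending at $\bar t$. As a walk visits at most $L$ states,
$$\sum_w g(v,w)\le L,\qquad \sum_w g(v,w)f(w)\le Lf(v). \tag{2}$$
If $w$ is a successor of $v$, then $f(v)\ge P(v,w)f(w)$, so
$$f(w)\le f(v)/p_0. \tag{3}$$

**Weights.** Let $b(v)$ be one plus the number of predecessors of $v$. Define
$$y(w)=\sum_v b(v)g(v,w),\qquad Y=\sum_w y(w).$$
Then $y(w)\ge1$, and (2) gives $Y\le3NL=\tilde O(m)$.

**Two standard tools.** Put $\eta=\epsilon/48$ and $\Gamma=C\eta^{-2}\ln m$, for a sufficiently large constant $C$.

**Lemma 1.** *Let $Z$ be a nonnegative constant plus a sum of independent variables with values in $[0,\theta/\Gamma]$. With high probability, $|Z-\mathbb EZ|\le\eta\max\{\mathbb EZ,\theta\}$.*

*Proof.* Let $M=\max\{\mathbb EZ,\theta\}$. The variance of $Z$ is at most $M\theta/\Gamma$. Bernstein's inequality bounds the failure probability by $2\exp(-\eta^2M\Gamma/(3\theta))\le2m^{-C/3}$. ∎

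**Lemma 2** (after [1, 2, 11]). *For a state $w$ and $r>0$, a deterministic procedure $\mathrm{PUSH}(w,r)$ returns sparse nonnegative vectors $p,\rho$ with $\max_x\rho(x)\le r$ and*
$$g(v,w)=p(v)+\sum_x g(v,x)\rho(x)\quad\text{for all }v. \tag{4}$$
*It takes time $\tilde O(1+y(w)/r)$, and constant time if $r\ge1$. Given $p,\rho$, a state $v$ and a threshold $\theta$, we can use $\lceil\Gamma Lr/\theta\rceil$ walks from $v$ to estimate $g(v,w)$ within $\eta\max\{g(v,w),\theta\}$, with high probability.*

*Proof.* Start with $p=0$ and $\rho=\mathbf e_w$. While some $\rho(x)>r$, push from $x$: add $\rho(x)$ to $p(x)$, add $P(x',x)\rho(x)$ to $\rho(x')$ for each predecessor $x'$, and set $\rho(x)=0$. This preserves (4), because
$$g(v,x)=\mathbf 1[v=x]+\sum_{x'}g(v,x')P(x',x).$$
By (4), $p(x)\le g(x,w)$, so there are at most $g(x,w)/r$ pushes from $x$. Each costs $\tilde O(b(x))$, which gives the time bound.

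For the estimate, sum $\rho$ along each walk, average these sums, and add $p(v)$. The result is unbiased by (4). Each sum is at most $Lr$, so Lemma 1 applies. ∎

### 2.4 Guards and their Coverage

Fix a target $t$, a *scale* $\theta\in(0,1]$, a real $K\ge1$ and an integer $\lambda\ge1$. A node $s$ is *low* if $f(s)\le\theta$.

**Definition 1 (Guards).** A *guard list* is a multiset $\Lambda$ of at most $\lambda$ low nodes. Its *coverage* and its *exception set* are
$$c(w)=K\sum_{a\in\Lambda}g(a,w),\qquad X=\{w:\ c(w)\ge1/4\ \text{ and }\ f(w)>K\theta\}.$$

**Definition 2 (Exposure).** The *exposure* of a node $s$ with respect to $\Lambda$ is
$$\sigma(s)=\sum_w y(w)\min\Big\{1,\ \frac{Kg(s,w)}{1+c(w)}\Big\}.$$

The following proposition shows that a short guard list has few exceptions, and can leave every low node with small exposure.

**Proposition 1.** *Let $\tau=(Y/\lambda)\log_2(1+K\lambda)$.*

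1. *Every guard list has $|X|\le4\lambda L$.*
2. *Start with the empty list, and repeatedly append a low node whose current exposure exceeds $\tau$. However these nodes are chosen, fewer than $\lambda$ are appended.*

*Proof.* By (2), and since guards are low,
$$|X|\cdot\frac{K\theta}{4}\le\sum_w c(w)f(w)\le KL\sum_{a\in\Lambda}f(a)\le KL\lambda\theta.$$
This proves the first part.

For the second, consider the potential
$$\Phi=\sum_w y(w)\log_2(1+c(w)),$$
which is initially zero. We have $\log_2(1+z)\ge\min\{1,z\}$ for $z\ge0$. Appending $s$ therefore increases $\Phi$ by
$$\sum_w y(w)\log_2\Big(1+\frac{Kg(s,w)}{1+c(w)}\Big)\ge\sigma(s)>\tau.$$
After $\lambda$ steps we would have $\Phi>\lambda\tau$. But at that point $c(w)\le K\lambda$ for all $w$, so $\Phi\le Y\log_2(1+K\lambda)=\lambda\tau$, a contradiction. ∎

## 3 The GUARD-PPR Algorithm

- **Inputs:** Preprocessing receives $G$, the threshold $\delta$ and a space parameter $S$. A query receives $s$ and $t$, and can read $G$ and the index.
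- **Output:** An estimate of $\pi_s(t)$.

**Theorem 1.** *Fix $\alpha$ and $\epsilon$. Let $1\le S\le m$, $m^{-2}\le\delta\le1$, and*
$$T=\big(m^3/(S\delta)\big)^{1/4}.$$
*For any directed graph given as in Section 2, a randomized algorithm builds an index of $\tilde O(S)$ words in time $\tilde O(mS^2)$. With probability at least $1-1/m$, the index has the following property. For every pair $(s,t)$, GUARD-PPR runs in time $\tilde O(T)$ and returns an accurate estimate with probability at least $1-1/m$.*

If $T>m$, no index is needed: one pass over the acyclic chain computes $f$ in time $\tilde O(m)$. Since $S\delta\le m$, we may therefore assume $\sqrt m\le T\le m$. Set
$$K=T^2/m,$$
so that $1\le K\le T$.

Let $y_t=\lceil y(\bar t)\rceil$. A target is *heavy* if $y_t>T^2\delta$, and *light* otherwise. For a heavy target, set
$$\lambda_t=\big\lceil\min\{Sy_t/m,\ T\}\big\rceil,\qquad r_t=\min\{1,\ y_t/T\}.$$
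We use the scales $\theta=1,\frac12,\frac14,\dots,\theta_0$, where $\delta/2<\theta_0\le\delta$.

**The index** lists the heavy targets with their values $y_t$. For each heavy target and each scale, it holds a guard list $\Lambda$ with $\lambda=\lambda_t$, together with its exception set $X$. All lists are sorted for binary search. Section 3.3 explains how the guards are chosen.

---

**Algorithm 1: GUARD-PPR$(s,t)$**

1. If $t$ is light, run $\mathrm{PUSH}(\bar t,T\delta)$ and return the estimate of $f(s)$ from Lemma 2 with threshold $\delta$.
2. Compute $(p,\rho)=\mathrm{PUSH}(\bar t,r_t)$.
3. For $\theta=1,\frac12,\dots,\theta_0$: compute $Z=\mathrm{ESTIMATE}(s,\theta)$, and return $Z$ if $Z\ge\theta/4$ or $\theta=\theta_0$.

---

**Algorithm 2: ESTIMATE$(s,\theta)$**, using the $\Lambda$ and $X$ stored for $(t,\theta)$

1. Run $q=\lceil T/\lambda\rceil$ walks from each guard. Let $h(x)$ be the total number of these walks that visit $x$, divided by $q$.
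2. Run $K'=\lceil6\Gamma K/p_0\rceil$ *main walks* from $s$. Evaluate $\mathrm{VALUE}(w)$ at each state $w$ reached, and reuse the result if $w$ is reached again.
3. Stop each main walk at its first state of positive value, and give the walk that value as its score. A walk that meets no such state scores $0$.
4. Return the average score.

---

**Algorithm 3: VALUE$(w)$**

1. If $w=\bar t$, return $1$.
2. If $w\notin X$ and $\mathrm{COVERED}(w)$, return $0$.
3. Using $p,\rho$ and fresh walks, compute the estimate $\hat f(w)$ of Lemma 2 with threshold $K\theta$.
4. Return $\hat f(w)$ if $\hat f(w)>2K\theta$, and $0$ otherwise.

---

**Algorithm 4: COVERED$(w)$**

1. For $\kappa=2^{\lceil\log_2(K\lambda)\rceil},\dots,4,2,1$:
   - Compute $(p',\rho')=\mathrm{PUSH}\big(w,\ \kappa q/(\Gamma KL)\big)$.
   - Set $\hat c=K\big(\sum_{a\in\Lambda}p'(a)+\sum_x h(x)\rho'(x)\big)$.
   - If $\hat c\ge\kappa/2$, return true.
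2. Return false.

---

To analyze one call of ESTIMATE, imagine drawing in advance the guard walks and, for every state $w$, the walks for line 3 of $\mathrm{VALUE}(w)$. These *auxiliary walks* determine VALUE on all states. The main walks are independent of them.

By (4), each $\hat c$ has expectation $c(w)$. One guard walk contributes to it at most
$$\frac Kq\cdot L\cdot\frac{\kappa q}{\Gamma KL}=\frac\kappa\Gamma.$$
Lemmas 1 and 2 and a union bound show that, with high probability, for all $w$ and $\kappa$,
$$|\hat c-c(w)|\le\tfrac14\max\{c(w),\kappa\},\qquad |\hat f(w)-f(w)|\le\eta\max\{f(w),K\theta\}. \tag{5}$$

**Lemma 3.** *Assume (5). If $\mathrm{COVERED}(w)$ returns true, then $c(w)\ge1/4$. If it returns false, then $c(w)<1$. Its running time is*
$$\tilde O\Big(1+\frac Kq\cdot\frac{y(w)}{1+c(w)}\Big).$$

*Proof.* If $c(w)<\kappa/4$, then $\hat c<\kappa/2$. So a true answer implies $c(w)\ge\kappa/4\ge1/4$. If $c(w)\ge\kappa$, then $\hat c\ge3\kappa/4$ and the procedure returns true. Taking $\kappa=1$ gives the second claim.

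The first value of $\kappa$ is at least $K\lambda\ge c(w)$, and the loop continues past $\kappa$ only if $c(w)<\kappa$. Hence every value used satisfies
$$\kappa\ge\max\{1,c(w)/2\}\ge(1+c(w))/3.$$
Lemma 2 now bounds each of the $O(\log m)$ pushes by the stated time. We compute $\hat c$ within the same bound by scanning the supports of $p'$ and $\rho'$. ∎

### 3.1 Running-time of GUARD-PPR

**Lemma 4.** *Suppose $f(s)\le\theta$ and $\sigma(s)\le3\tau$. For any auxiliary walks satisfying (5), the expected running time of $\mathrm{ESTIMATE}(s,\theta)$ over the main walks is $\tilde O(T)$.*

*Proof.* Put $\nu(w)=\min\{1,Kg(s,w)\}$. Stopping a walk early can only remove visits. So the probability that some main walk reaches $w$ is at most
$$\min\{1,K'g(s,w)\}\le(K'/K)\,\nu(w)=\tilde O(1)\cdot\nu(w).$$
The definition of exposure gives
$$\sum_w\frac{y(w)\nu(w)}{1+c(w)}\le\sigma(s)\le3\tau=\tilde O(m/\lambda). \tag{6}$$
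We bound the three kinds of work separately.

*Walks.* There are at most $q\lambda\le T+\lambda=O(T)$ guard walks and $K'=\tilde O(T)$ main walks. Each costs $\tilde O(1)$, apart from calls to VALUE. There are at most $K'L=\tilde O(K)$ such calls.

*Coverage tests.* By Lemma 3, (6) and $q\lambda\ge T$, their expected total cost is
$$\tilde O\Big(K+\frac Kq\cdot\frac m\lambda\Big)=\tilde O\Big(K+\frac{Km}T\Big)=\tilde O(T).$$

*Estimates of $f$.* By Lemma 3, line 3 of VALUE is reached only if $c(w)<1$ or $w\in X$. For the first kind of state, $y(w)\ge1$ and (6) give
$$\sum_{w:\,c(w)<1}\nu(w)\le2\sigma(s).$$
For the second kind, (2) gives
$$\sum_{w\in X}\nu(w)\le K\sum_w g(s,w)\frac{f(w)}{K\theta}\le\frac{Lf(s)}\theta\le L.$$
Since $\lambda=O(m)$, the expected number of estimates is $\tilde O(m/\lambda)$. It is also always $\tilde O(K)$. Each estimate costs $\tilde O(1+r_t/(K\theta))$, and $\theta>\delta/2$. Their expected total cost is therefore
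$$\tilde O\Big(K+\frac m\lambda\cdot\frac{r_t}{K\delta}\Big)=\tilde O\Big(K+\frac{r_t}\lambda\cdot\frac{ST^2}m\Big),$$
where we substituted $K=T^2/m$ and $1/\delta=ST^4/m^3$.

It remains to check that $r_t/\lambda\le m/(ST)$. If $\lambda\ge Sy_t/m$, this follows from $r_t\le y_t/T$. Otherwise $\lambda\ge T$, and it follows from $r_t\le1$ and $S\le m$. ∎

**Cut-offs.** To obtain a worst-case time bound, we abandon a call of ESTIMATE once it has used four times the bound of Lemma 4. We then retry with fresh randomness, making at most $\lceil C\log_2m\rceil$ attempts. If all of them are abandoned, the query fails.

Under the hypotheses of Lemma 4, Markov's inequality and (5) show that each attempt finishes with probability at least $1/2$. So, with high probability, some attempt finishes.

The rest of Algorithm 1 also takes time $\tilde O(T)$. For a light target, the push costs $\tilde O(1+y_t/(T\delta))=\tilde O(T)$, and there are $\lceil\Gamma LT\rceil$ walks. For a heavy target, either $r_t=1$ and the push takes constant time, or $r_t=y_t/T$ and it costs $\tilde O(T)$. There are $O(\log m)$ scales. Every query therefore ends within time $\tilde O(T)$.

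### 3.2 Accuracy of GUARD-PPR

The choice of guards affects only the speed of ESTIMATE.

**Lemma 5.** *Suppose $f(s)\le\theta$. For any guard list, $\mathrm{ESTIMATE}(s,\theta)$ run without a cut-off returns, with high probability, a value $Z$ with $|Z-f(s)|\le3\eta\theta$.*

*Proof.* Fix auxiliary walks satisfying (5), and let $B$ be the set of states of positive value. We first establish two facts.

(a) *If $w\in B$, then $\mathrm{VALUE}(w)\in(1\pm\eta)f(w)$. If also $w\ne\bar t$, then $f(w)>K\theta$.*

This is clear for $\bar t$. Any other $w\in B$ has $\hat f(w)>2K\theta$. By (5) this forces $f(w)>K\theta$, and then (5) bounds the relative error.

(b) *If $w\notin B$, then $f(w)\le3K\theta$.*

If VALUE returns in line 2, then $c(w)\ge1/4$ by Lemma 3, and $w\notin X$. Hence $f(w)\le K\theta$. If it returns $0$ in line 4, then $\hat f(w)\le2K\theta$, and (5) rules out $f(w)>3K\theta$.

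Since $\bar t\in B$, every walk that ends at $\bar t$ meets $B$. Thus $B$ is a blanket set in the sense of [12]. Writing $H$ for the first state of $B$ on a walk from $s$, the Markov property gives
$$f(s)=\sum_{w\in B}\mathbb P[H=w]\,f(w).$$
By (a), the expected score $\mu$ of a main walk lies in $(1\pm\eta)f(s)$.

Next we bound the scores. By (a) and $f(s)\le\theta\le K\theta$, we have $s\notin B$. So a walk that stops at $w$ arrives from a state outside $B$. By (b) and (3), $f(w)\le3K\theta/p_0$, and the score is at most $6K\theta/p_0$.

Each main walk therefore contributes at most $\theta/\Gamma$ to $Z$. By Lemma 1, with high probability,
$$|Z-f(s)|\le\eta\max\{\mu,\theta\}+\eta f(s)\le3\eta\theta.\qquad∎$$

**Lemma 6.** *For any guard lists, the following holds with high probability. The source is low at every scale that Algorithm 1 reaches, and any value that it returns is accurate.*

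*Proof.* For a light target, use Lemma 2 and (1).

For a heavy target, we argue by induction on the scales, taking a union bound over all attempts. At $\theta=1$ the source is low. Suppose it is low at scale $\theta$. By Lemma 5, a finished attempt has error at most $3\eta\theta\le\theta/8$.

If the algorithm moves on, then $Z<\theta/4$, so $f(s)\le\theta/2$ and the source is low at the next scale. If it returns because $Z\ge\theta/4$, then $f(s)\ge\theta/8$, and the error is at most $24\eta f(s)$. If it returns at $\theta_0$, the error is at most $3\eta\delta$.

In both returning cases, $|Z-f(s)|\le(\epsilon/2)\max\{f(s),\delta\}$. Together with (1), this proves accuracy. ∎

### 3.3 Building the Index

**Lemma 7.** *The index has $\tilde O(S)$ words. It can be built in time $\tilde O(mS^2)$ so that, with high probability, $\sigma(s)\le3\tau$ for every heavy target, every scale, and every node $s$ that is low at that scale.*

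*Proof.* A heavy target satisfies
$$Sy_t/m>ST^2\delta/m=m^2/T^2\ge1,$$
so $\lambda_t\le2Sy_t/m$. Since $\sum_t y_t\le2Y$,
$$\sum_{t\text{ heavy}}\lambda_t\le4SY/m=\tilde O(S). \tag{7}$$
By Proposition 1, a guard list and its exceptions take $O(\lambda_tL)$ words. Summing over targets and scales gives the size bound.

Each of the vectors $y$, $f$, $c$, $g(\cdot,w)$ and $g(v,\cdot)$ can be computed by one pass over the acyclic chain, in time $\tilde O(m)$. We first compute $y$, which identifies the heavy targets. For each heavy target and scale, we then grow $\Lambda$ from the empty list in rounds.

In each round, draw $j=\lceil\Gamma\lambda\rceil$ fresh independent states $w_1,\dots,w_j$, choosing $w$ with probability $y(w)/Y$. For all nodes $s$, compute
$$\hat\sigma(s)=\frac Yj\sum_{i=1}^j\min\Big\{1,\ \frac{Kg(s,w_i)}{1+c(w_i)}\Big\}.$$
This takes time $\tilde O(\lambda m)$. If some low node has $\hat\sigma(s)>2\tau$, append one such node. Otherwise stop. In any case stop after $\lambda$ rounds, and compute $X$ exactly from $c$ and $f$.

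The estimate $\hat\sigma(s)$ is unbiased, and each term is at most $Y/j\le\tau/\Gamma$. By Lemma 1, with high probability all estimates in all rounds have error at most $\eta\max\{\sigma(s),\tau\}$. In that case every appended node has $\sigma(s)>\tau$, so Proposition 1 shows that fewer than $\lambda$ are appended. The process thus ends in a round where every low node has $\hat\sigma(s)\le2\tau$, and hence $\sigma(s)\le3\tau$.

The total time is $\tilde O(m+m\sum_t\lambda_t^2)$, which is $\tilde O(mS^2)$ by (7). ∎

*Proof of Theorem 1.* Lemma 7 gives the size and construction time, and Section 3.1 gives the query time. Fix an index satisfying the conclusion of Lemma 7, and fix any pair $(s,t)$. By Lemma 6, with high probability the source is low at every scale reached. At each such scale Lemma 4 applies, so with high probability some attempt finishes. The query therefore returns a value, which is accurate by Lemma 6. ∎

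**Corollary 1.** *In the setting of Theorem 1:*

1. *For $\delta=1/m$ and any $\gamma\in(0,1]$, an index of $\tilde O(m^\gamma)$ words, built in time $\tilde O(m^{1+2\gamma})$, gives query time $\tilde O(m^{1-\gamma/4})$.*
2. *An index of $\tilde O(m)$ words gives query time $\tilde O(m^{1/2}\delta^{-1/4})$. This is $m^{1-\Omega(1)}$ whenever $\delta\ge m^{-2+\Omega(1)}$.*

## 4 Lower bound for PPR Estimation with an Index

We now allow the index to be an arbitrary string of $S$ bits. Preprocessing, computation and reading the index are free, and only probes to the graph are counted. We require the same success probabilities as in Theorem 1.

**Theorem 2.** *Any such scheme for graphs with $m$ edges must, in the worst case, make at least*
$$c_\alpha\min\{1/\delta,\ m/(S+1)\}-1$$
*probes per query, where $c_\alpha>0$ depends only on $\alpha$. This holds even for graphs with $n=\Theta(m)$.*

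The proof hides swapped edges, as in lower bounds without an index [3]. It removes the index by the standard guessing and direct-product argument [7, 13], which we give in full.

*Proof.* Let
$$k=5S+20,\qquad D=\big\lfloor\min\{(1-\alpha)^3/\delta,\ m/(6k)\}\big\rfloor.$$
If $D=0$, the claim is trivial for small enough $c_\alpha$. Otherwise it suffices to show that $D/16$ probes per query are not enough.

*The graphs.* Take $k$ disjoint gadgets. Each has nodes $s,t$ and nodes $a_j,a'_j,b_j,b'_j$ for $1\le j\le D$. It has edges $s\to a_j$ and $b_j\to t$, and self-loops at $t$ and at every $a'_j$. A bit $x_j$ determines two further edges:

- if $x_j=0$, they are $a_j\to a'_j$ and $b'_j\to b_j$;
- if $x_j=1$, they are $a_j\to b_j$ and $b'_j\to a'_j$.

A gadget has $5D+1\le6D$ edges. Add isolated nodes with self-loops to reach exactly $m$ edges. The answer to any probe depends on at most one of the $kD$ bits.

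Independently in each gadget, set all bits to $0$ with probability $1/2$. Otherwise set a single uniformly chosen bit to $1$. In the first case $\pi_s(t)=0$. In the second, $\pi_s(t)=(1-\alpha)^3/D\ge\delta$. Since $\epsilon<1/2$, an accurate estimate distinguishes the two cases.

*Removing the index.* Suppose $D/16$ probes suffice. Query all $k$ gadgets. All answers are accurate with probability at least $1-(k+1)/m\ge1/2$.

Now replace the index by a uniformly random string, and cut off any query that exceeds $D/16$ probes. All $k$ cases are identified correctly with probability at least $2^{-S-1}$. Fixing the random choices gives a deterministic algorithm with at least this success probability that reads at most $kD/16$ bits.

*Bounding the success probability.* Conditioned on the bits read so far, the gadgets remain independent. Consider a gadget in which $j$ bits have been read, all zero. Each unread bit is $1$ with probability $1/(2D-j)\le1/D$, and the whole gadget is zero with probability $D/(2D-j)$.

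The number of ones found is thus stochastically dominated by a binomial variable with mean at most $k/16$. It reaches $k/2$ with probability at most $(e/8)^{k/2}$.

Suppose fewer than $k/2$ ones are found. At most $k/8$ gadgets have had more than $D/2$ bits read. So at least $3k/8$ gadgets have had at most $D/2$ bits read, all zero. Each of these is entirely zero with conditional probability between $1/2$ and $2/3$. The algorithm identifies all of them correctly with probability at most $(2/3)^{3k/8}$.

The success probability is therefore at most
$$(e/8)^{k/2}+(2/3)^{3k/8}\le2\cdot2^{-k/5}=2^{-S-3},$$
a contradiction. ∎

**Corollary 2.** *Let $\delta=1/m$, with $\alpha$ and $\epsilon$ constant. For fixed $\gamma\in(0,1]$, the best worst-case query time achievable with $\tilde O(m^\gamma)$ words of index lies between $\tilde\Omega(m^{1-\gamma})$ and $\tilde O(m^{1-\gamma/4})$. With $m^{o(1)}$ words it is at least $m^{1-o(1)}$.*

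## 5 A further variant of GUARD-PPR

The construction in Section 3.3 searches over all sources for those with large exposure. We can skip this search and let the queries reveal them, because Proposition 1 does not depend on the order in which guards are found.

**Theorem 3.** *Take the setting and parameters of Theorem 1. After an initial computation of $\tilde O(m)$ time, an algorithm that retains $\tilde O(S)$ words between queries can answer any sequence of polynomially many queries, even an adaptively chosen one. With high probability:*

1. *every answer is accurate;*
2. *all but $\tilde O(S)$ queries take time $\tilde O(T)$, and each remaining query takes time $\tilde O(m)$.*

*Proof.* As before, assume $T\le m$. Compute $y$ and record the heavy targets. Start with all guard lists and exception sets empty, and answer queries by Algorithm 1.

Call a query *slow* if all attempts at some scale $\theta$ are abandoned. For a slow query, compute $f$, $y$, $c$ and $g(s,\cdot)$ in time $\tilde O(m)$, and return $f(s)$. If $f(s)\le\theta$ and $\sigma(s)>\tau$, also append $s$ to the guard list for $(t,\theta)$ and recompute its exception set.

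Each query uses fresh randomness, so our lemmas apply conditionally on all earlier queries and answers. Lemma 6 holds for any guard lists. Together with (1), it shows that every answer is accurate with high probability.

By Lemmas 4 and 6 and the cut-off rule, with high probability a query is slow only when $f(s)\le\theta$ and $\sigma(s)>3\tau$. After a union bound over the sequence, every slow query therefore adds a guard.

By Proposition 1, the list for $(t,\theta)$ receives fewer than $\lambda_t$ guards and has at most $4\lambda_tL$ exceptions. By (7), both the number of slow queries and the retained storage are $\tilde O(S)$. ∎

For example, take $\delta=1/m$ and $S=m^\gamma$. Without an index, a single query can require $\Omega(m)$ time [3]. With this cache, only $\tilde O(m^\gamma)$ queries in the entire sequence take longer than $\tilde O(m^{1-\gamma/4})$.
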